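# Almost sure convergence and sharp rates for IRF MixFlows

Claude

*Autonomous unpublished manuscript*

## Abstract

An IRF MixFlow averages the pushforwards of a reference distribution along one frozen sequence of $T$ random measure-preserving maps. Xu and Campbell showed that its total variation error vanishes in probability if the induced Markov kernel is irreducible. We prove almost sure convergence, with exponentially small deviation probabilities, under a strictly weaker assumption. That assumption is necessary and sufficient for convergence that is uniform over references with density ratio at most 2, and it cannot be replaced by ergodicity.

For bounded density ratios and mixing coefficients of order $m^{-\kappa}$, we obtain the rate $T^{-\min(\kappa,1/2)}$, up to a logarithm at $\kappa=1/2$, and show that the exponent is optimal. Under an additional condition on pairs of trajectories, we find the exact asymptotic error, whose leading constant does not depend on the kernel. We verify this condition for random-walk Metropolis flows with any step size and any positive target density.

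## 1 Introduction

Variational inference approximates a target $\pi$ by a distribution that can be sampled and whose density can be computed. MixFlows [2] obtain such distributions by averaging pushforwards of a reference $q_0$ under maps that preserve $\pi$, so that accuracy is gained by lengthening the flow. Suitable maps can be derived from Markov chain Monte Carlo (MCMC) updates [3, 4], and Neal [3, Section 6] proposed mixtures of frozen random maps of this kind for importance sampling.

Xu and Campbell [1] built such maps from general involutive MCMC kernels and studied them as iterated random functions (IRFs) [5]. Their Theorem 4.2 states that the *IRF MixFlow* converges to $\pi$ in total variation, in probability, when the induced kernel is irreducible. To our knowledge this is the strongest guarantee available for this flow.

It leaves two questions open. First, a user draws the maps once, and convergence in probability does not ensure that this one flow converges as it is extended. Second, the experiments in [1] show the IRF MixFlow outperforming the *backward* IRF MixFlow, which composes the same maps in the opposite order. A theoretical comparison is left open in [1, Section 4.5].

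The obstacle is the order of composition. The backward flow has a density given by an average along a Markov chain, so the random ergodic theorem [6] applies. The density of the IRF MixFlow involves points that do not lie on a trajectory. Neither that theorem nor the limit theorems for random volume-preserving maps in [10–12] cover such averages.

This paper makes three contributions.

1. We strengthen [1, Theorem 4.2] to almost sure convergence with exponential concentration, while weakening its hypothesis. We also show that the conclusion fails under ergodicity alone (Section 3).
2. We find the optimal convergence exponent under polynomial mixing, and exhibit IRFs for which the backward flow is polynomially slower (Section 4.1).
3. We identify the exact asymptotic total variation, $\chi^2$ and Kullback–Leibler (KL) errors under a two-point condition. We prove that condition for the random-walk Metropolis map of [1] (Sections 4.2 and 4.3).

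Several tools come from earlier work. The conditional expectation identity (4) and the truncation of the density ratio are from [1]. Using martingales to show that an average is nearly invariant goes back to Breiman [7]. Our dyadic decomposition is in the spirit of Maxwell and Woodroofe [8] and Peligrad and Utev [9]; here it is applied separately at each point of the state space. The use of two-point motions to study a fixed realization of the maps follows [10–12].

## 2 Background

Let $\pi$ be a probability measure on a standard Borel space $\mathcal X$. We write $\pi(u)=\int u\,d\pi$, $\|\cdot\|_p$ for the $L^p(\pi)$ norm, and $\mathrm{TV}(q,\pi)=\sup_A|q(A)-\pi(A)|$. For a reference $q_0\ll\pi$, set
$$h=\frac{dq_0}{d\pi},\qquad g=h-1,\qquad \chi_0^2=\chi^2(q_0\|\pi)=\|g\|_2^2 .$$

### 2.1 IRF MixFlows

Let $\theta_1,\theta_2,\dots$ be i.i.d. with law $\mu$. Throughout, each $f_\theta$ is a $\pi$-preserving bijection, and $f_\theta(x)$ and $f_\theta^{-1}(x)$ are jointly measurable in $(\theta,x)$. The maps and their inverses induce Markov kernels
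$$Pu(x)=\int u(f_\theta x)\,\mu(d\theta),\qquad Ru(x)=\int u(f_\theta^{-1}x)\,\mu(d\theta),$$
which are adjoint on $L^2(\pi)$. We call $P$ *ergodic* if its invariant functions in $L^2(\pi)$ are constant. This is equivalent to the same property for $R$. We say that $P$ has a *spectral gap* if some power of $P$ has norm less than 1 on mean-zero functions in $L^2(\pi)$.

Put $F_t=f_{\theta_t}\circ\dots\circ f_{\theta_1}$ and $F_0=\mathrm{id}$. The IRF MixFlow and the backward IRF MixFlow are
$$\overrightarrow{q_T}=\frac1T\sum_{t=1}^TF_t\,q_0,\qquad \overleftarrow{q_T}=\frac1T\sum_{t=1}^T(f_{\theta_1}\circ\dots\circ f_{\theta_t})\,q_0 .$$
Measure preservation gives
$$\frac{d\overrightarrow{q_T}}{d\pi}=A_Th,\qquad A_Tu:=\frac1T\sum_{t=1}^Tu\circ F_t^{-1}.$$

### 2.2 Mixing coefficients

Let $\bar R_m=\frac1m\sum_{k=1}^mR^k$ and $\Delta_m(x)=\mathrm{TV}(\bar R_m(x,\cdot),\pi)$. Define
$$\alpha_m=\sup_{0\le u\le1}\|\bar R_mu-\pi(u)\|_1,\qquad \beta_m=\pi(\Delta_m).$$
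Then $\alpha_m\le\beta_m\le1$. The number $\beta_m$ is the total variation distance from $\pi(dx)\bar R_m(x,dy)$ to $\pi\otimes\pi$. Exchanging $x$ and $y$ shows that it can equally be computed from $P$, as in [1].

If $P$ is $\pi$-irreducible, then $\beta_m\to0$ [1, Appendix D.3]. If it is also aperiodic, then $\mathrm{TV}(P^k(x,\cdot),\pi)\to0$ for $\pi$-a.e. $x$ [15, Theorem 4].

## 3 Almost sure convergence of IRF MixFlows

This section gives the qualitative guarantees and the inequality behind them. All proofs are in the appendix. We replace irreducibility by the following condition, a version of strong ergodicity for group actions [13].

**Assumption 3.1.** $\alpha_m\to0$ as $m\to\infty$.

**Proposition 3.2.** *Each of the following implies Assumption 3.1:*

1. *$P$ is $\pi$-irreducible;*
2. *$P$ has a spectral gap;*
3. *$P$ is ergodic and, for some $k\ge1$, $\pi(dx)R^k(x,dy)$ is not singular with respect to $\pi\otimes\pi$.*

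Assumption 3.1 is strictly weaker than irreducibility. An IRF with countably many maps is never $\pi$-irreducible when $\pi$ has no atoms. Yet a uniform choice among the identity and the four torus maps $(x,y)\mapsto(x\pm y,y),(x,y\pm x)$ has a spectral gap [16].

**Theorem 3.3.** *Suppose that Assumption 3.1 holds and $q_0\ll\pi$. Then*
$$\mathrm{TV}(\overrightarrow{q_T},\pi)\longrightarrow0\quad\text{almost surely}.$$
*In addition:*

1. *For each $\varepsilon>0$ there are $C,c>0$ such that $\mathbb P(\mathrm{TV}(\overrightarrow{q_T},\pi)>\varepsilon)\le Ce^{-cT}$ for all $T$.*
2. *Let $\psi:[0,\infty)\to[0,\infty]$ be convex and finite on $(0,\infty)$, with $\psi(1)=0$. If $\pi(\psi(h))<\infty$, then $\pi(\psi(A_Th))\to0$ almost surely. This covers $\chi^2$ and both directions of KL.*
3. *If $P$ is $\pi$-irreducible and $h$ is bounded, then almost surely $\frac{d\overrightarrow{q_T}}{d\pi}(x)\to1$ for $\pi$-a.e. $x$.*

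The theorem rests on a finite-length bound that needs no mixing assumption.

**Theorem 3.4.** *Let $q_0\ll\pi$, $b\ge1$, and let $J\ge0$ be an integer with $2^J\le2T$. There is a random variable $N\ge0$, with $\mathbb EN\le1$ and $\mathbb P(N>s)\le2e^{-s^2/2}$ for all $s>0$, such that*
$$\mathrm{TV}(\overrightarrow{q_T},\pi)\le\pi\big((h-b)_+\big)+\frac b2\,\alpha_{2^J}+\frac{b\,(2+N)}{4\sqrt T}\Big(1+\sum_{j=0}^{J-1}2^{j/2}\beta_{2^j}\Big).\tag{1}$$

The next result shows how far the hypothesis can be relaxed.

**Proposition 3.5.**

1. *Assumption 3.1 holds if and only if $\sup_{q_0\le2\pi}\mathbb E\,\mathrm{TV}(\overrightarrow{q_T},\pi)\to0$.*
2. *There is an IRF with ergodic $P$ such that, for each $\varepsilon\in(0,1)$, some $q_0$ with bounded $h$ satisfies $\liminf_T\mathrm{TV}(\overrightarrow{q_T},\pi)\ge1-\varepsilon$ almost surely.*

In part 2 the backward flow does converge, by the random ergodic theorem and Scheffé's lemma. The two orders of composition therefore require different hypotheses.

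## 4 Convergence rates

### 4.1 Optimal exponents

Suppose that $h$ is bounded and $\beta_m=O(m^{-\kappa})$ with $0<\kappa\le1$. The second-moment estimate in [1, Appendix D.3] then gives an expected error of $O(T^{-\kappa/2})$. Theorem 3.4 improves the exponent for every $\kappa<1$.

**Theorem 4.1.**

1. *If $h$ is bounded and $\beta_m=O(m^{-\kappa})$, then*
$$\mathbb E\,\mathrm{TV}(\overrightarrow{q_T},\pi)=\begin{cases}O(T^{-\kappa}),&0<\kappa<1/2,\\ O(T^{-1/2}\log T),&\kappa=1/2,\\ O(T^{-1/2}),&\kappa>1/2.\end{cases}$$
2. *If $P$ is $\pi$-irreducible and aperiodic, then every $q_0\ll\pi$ other than $\pi$ satisfies*
$$\liminf_{T\to\infty}\sqrt T\;\mathbb E\,\mathrm{TV}(\overrightarrow{q_T},\pi)>0 .$$

The exponent $\kappa$ is also attained, and part 1 is false for the backward flow. The example is an IRF version of a Markov chain of the type studied by Doukhan, Massart and Rio [14].

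**Proposition 4.2.** *For each $\kappa\in(0,1)$ there are an IRF with irreducible $P$ and $\beta_m=O(m^{-\kappa})$, a reference $q_0\le2\pi$, and $c>0$ such that, for large $T$,*
$$\mathbb E\,\mathrm{TV}(\overrightarrow{q_T},\pi)\ge cT^{-\min(\kappa,1/2)},\qquad \mathbb E\,\mathrm{TV}(\overleftarrow{q_T},\pi)\ge cT^{-\kappa/(1+\kappa)}.$$

Since $\kappa/(1+\kappa)<\min(\kappa,1/2)$, the IRF MixFlow is polynomially faster in every one of these examples.

### 4.2 Exact asymptotic error

The *two-point IRF* $f_\theta\times f_\theta$ preserves $\pi\otimes\pi$. Let $R^{(2)}$ be the kernel of its inverse. Let $\nu$ be the law of $(f_\theta^{-1}X,f_{\theta'}^{-1}X)$, where $X\sim\pi$ and $\theta,\theta'\sim\mu$ are independent.

**Assumption 4.3.** The two-point IRF satisfies Assumption 3.1, and $\frac1m\sum_{k=1}^m\nu(R^{(2)})^k\to\pi\otimes\pi$ in total variation.

The second requirement says that two random preimages of one point become independent when driven by the same maps.

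**Theorem 4.4.** *Suppose that Assumption 4.3 holds, together with one of the following:*

*(a) $h$ is bounded and $\sum_j2^{j/2}\beta_{2^j}<\infty$;*

*(b) $\chi_0^2<\infty$ and $P$ has a spectral gap.*

*Let $c_\star=\frac12\mathbb E|\mathcal N(0,1)|\approx0.399$. Then*
$$\sqrt T\;\mathrm{TV}(\overrightarrow{q_T},\pi)\longrightarrow c_\star\chi_0\quad\text{in }L^1(\mathbb P).\tag{2}$$
*Under (b) we also have, in $L^1(\mathbb P)$,*
$$T\,\chi^2(\overrightarrow{q_T}\|\pi)\longrightarrow\chi_0^2,\qquad T\,\mathrm{KL}(\overrightarrow{q_T}\|\pi)\longrightarrow\tfrac12\chi_0^2.\tag{3}$$

These are the constants that would arise if the points $F_1^{-1}x,\dots,F_T^{-1}x$ were independent draws from $\pi$. The kernel does not enter them.

### 4.3 Random-walk Metropolis flows

Let $\pi$ be a density on $\mathbb R^d$ with $0<\pi(x)<\infty$ everywhere. Let $K$ be the random-walk Metropolis kernel with $\mathcal N(0,\epsilon^2I)$ increments. We write the corresponding IRF of [1, Section 3] with the Gaussian auxiliary variable replaced by its coordinatewise CDF value $w$.

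Let $\mathbb T=[0,1)$ with addition modulo 1. The state is $(x,w,u,a)\in\mathbb R^d\times\mathbb T^d\times\mathbb T^d\times\mathbb T$, and the target is $\bar\pi=\pi\otimes\mathrm{Unif}$. With $\Phi$ the standard normal CDF, set
$$z(w)=\epsilon\,\Phi^{-1}(w),\qquad r(x,w)=\frac{\pi(x+z(w))}{\pi(x)},$$
where $\Phi^{-1}$ acts coordinatewise and $\Phi^{-1}(0):=0$. Up to null sets, the map of [1] is $f_\theta=\Psi\circ\Sigma\circ\tau_\theta$. Here $\tau_\theta$ adds a uniform $\theta\in\mathbb T^{d+1}$ to $(u,a)$, the map $\Sigma$ exchanges $w$ and $u$, and
$$\Psi(x,w,u,a)=\begin{cases}\big(x+z(w),\,-w,\,u,\,a/r(x,w)\big),&a<r(x,w)\quad\text{(accept)},\\ (x,w,u,a),&\text{otherwise (reject)}.\end{cases}$$
Both $\Sigma$ and $\Psi$ are $\bar\pi$-preserving involutions.

**Theorem 4.5.** *For every such $\pi$ and every $\epsilon>0$, this IRF satisfies Assumption 4.3. Its coefficients satisfy $\beta_m\le\beta_m^K+2/m$, where $\beta_m^K$ is the coefficient of $K$. If $K$ has a spectral gap, then so does $P$, and hence (2) and (3) hold for every $q_0$ with $\chi^2(q_0\|\bar\pi)<\infty$.*

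### 4.4 Discussion

**Comparing the two orders.** Under (b), the variance formula for a stationary Markov chain gives
$$T\,\mathbb E\chi^2(\overleftarrow{q_T}\|\pi)\longrightarrow\chi_0^2+2\sum_{k\ge1}\langle g,R^kg\rangle_\pi .$$
By (3), the limiting ratio of the two expected $\chi^2$ errors is the integrated autocorrelation time of $h$. This is consistent with [1, Appendix E.1.1], where the sequence $h(F_t^{-1}x)$ has a per-sample effective sample size that is sometimes close to one.

**Scope.** The comparison is at equal flow length. Evaluating the density takes $O(T^2)$ map applications for the IRF MixFlow and $O(T)$ for the backward flow. The length at which (2) and (3) become accurate does depend on the kernel. We have not shown that the logarithm at $\kappa=1/2$ is needed.

## 5 Conclusion

Almost every realization of an IRF MixFlow is asymptotically exact, under a condition weaker than irreducibility. Composing the maps in this order rules out a theorem for all ergodic kernels. In return it gives faster rates under slow mixing and, under Assumption 4.3, removes the autocorrelation time from the limiting error. Verifying that assumption for Langevin and Hamiltonian flows remains open.

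## A Proofs for Section 3

### A.1 Preliminaries

Let $\mathcal F_t=\sigma(\theta_1,\dots,\theta_t)$. Given $u\in L^1(\pi)$, define
$$v_t=u\circ F_t^{-1}-\pi(u),\qquad S_T=\sum_{t=1}^Tv_t,\qquad d_t=v_t-Rv_{t-1},\qquad M_T=\sum_{t=1}^Td_t .$$
Since $v_t=v_{t-1}\circ f_{\theta_t}^{-1}$ and $\theta_t$ is independent of $\mathcal F_{t-1}$,
$$\mathbb E[v_{t+k}(x)\mid\mathcal F_t]=R^kv_t(x).\tag{4}$$
This holds for every $x$ if $u$ is bounded, and for $\pi$-a.e. $x$ in general. Thus $M_T(x)$ is a martingale, and
$$(I-R)S_T=M_T+R(v_0-v_T).\tag{5}$$
Next, $\bar R_1=R$ and $\bar R_m-\bar R_{2m}=\frac12\bar R_m(I-R^m)$. Telescoping gives
$$S_T=(I-R)S_T+\frac12\sum_{j=0}^{J-1}\bar R_{2^j}(I-R^{2^j})S_T+\bar R_{2^J}S_T.\tag{6}$$

Call a random variable $N\ge0$ *standard* if $\mathbb EN\le1$ and $\mathbb Ee^{\lambda N}\le2e^{\lambda^2/2}$ for all $\lambda>0$. A standard variable satisfies $\mathbb P(N>s)\le2e^{-s^2/2}$. By Jensen's inequality, an average of standard variables against a deterministic probability measure is standard, whatever their dependence.

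**Lemma A.1.** *Let $(\xi_t)$ be adapted, with values in a fixed interval of length $2\Delta$, and let $1\le m\le T$. There is a standard $N$ with*
$$\Big|\sum_{t=1}^T\big(\xi_t-\mathbb E[\xi_{t+m}\mid\mathcal F_t]\big)\Big|\le\Delta\sqrt{mT}\,(2+N).$$

*Proof.* We may assume $\Delta>0$. The sum equals $Y+\sum_{t=1}^m(\xi_t-\xi_{T+t})$, where
$$Y=\sum_{t=1}^T\big(\xi_{t+m}-\mathbb E[\xi_{t+m}\mid\mathcal F_t]\big).$$
The boundary sum has absolute value at most $2m\Delta\le2\Delta\sqrt{mT}$.

Split $Y=\sum_{i=1}^mY_i$ according to the residue of $t$ modulo $m$. Each $Y_i$ is a sum of $n_i\ge1$ martingale differences whose conditional ranges have length at most $2\Delta$. Hoeffding's lemma gives $\mathbb Ee^{\lambda Y_i}\le e^{\lambda^2n_i\Delta^2/2}$ for real $\lambda$. By convexity, with weights proportional to $\sqrt{n_i}$,
$$\mathbb Ee^{\lambda Y}\le\exp\Big(\tfrac12\lambda^2\Delta^2\big(\textstyle\sum_i\sqrt{n_i}\big)^2\Big)\le e^{\lambda^2\Delta^2mT/2}.$$
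In particular $\mathbb EY^2\le\Delta^2mT$. So $N=|Y|/(\Delta\sqrt{mT})$ is standard. ∎

### A.2 Proof of Theorem 3.4

Take $u=\min(h,b)/b$, which has values in $[0,1]$. Fix $x$ and $m\le T$, and put $\xi_t=\bar R_mv_t(x)$. The function $u\circ F_t^{-1}$ has values in $[0,1]$ and mean $\pi(u)$, so $|\xi_t|\le\Delta_m(x)$. By (4), $\mathbb E[\xi_{t+m}\mid\mathcal F_t]=\bar R_mR^mv_t(x)$. Lemma A.1 yields
$$|\bar R_m(I-R^m)S_T(x)|\le\Delta_m(x)\sqrt{mT}\,\big(2+N_{m,T}(x)\big).\tag{7}$$
The same lemma with $\xi_t=v_t(x)$, $m=1$ and $\Delta=1/2$ yields
$$|(I-R)S_T(x)|\le\tfrac12\sqrt T\,\big(2+N_{0,T}(x)\big).\tag{8}$$
These standard variables are jointly measurable by construction. Also $\|\bar R_{2^J}S_T\|_1\le T\alpha_{2^J}$, because $0\le A_Tu\le1$. Integrating (6) over $x$ and averaging the standard variables gives
$$\|S_T\|_1\le T\alpha_{2^J}+\frac{\sqrt T}2\Big(1+\sum_{j<J}2^{j/2}\beta_{2^j}\Big)(2+N)$$
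with $N$ standard.

Finally, let $e_b=\pi((h-b)_+)$. Then $h-1=b(u-\pi(u))+((h-b)_+-e_b)$, and the last bracket has $L^1$ norm at most $2e_b$. As $A_T$ is an $L^1$ contraction,
$$\mathrm{TV}(\overrightarrow{q_T},\pi)=\tfrac12\|A_Th-1\|_1\le e_b+\frac b{2T}\|S_T\|_1.\qquad∎$$

### A.3 Proof of Theorem 3.3

Given $\varepsilon$, choose $b$ and then $J$ so that the first two terms of (1) sum to at most $\varepsilon/2$. For large $T$, an error above $\varepsilon$ forces $N>c'\sqrt T$, where $c'>0$ does not depend on $T$. This proves part 1, with small $T$ absorbed into $C$. Almost sure convergence follows from the Borel–Cantelli lemma.

For part 2, fix a realization with $\|A_Th-1\|_1\to0$. Then $\psi(A_Th)\to0$ in $\pi$-measure. By convexity, $0\le\psi(A_Th)\le A_T(\psi\circ h)$. The upper bounds are averages of functions distributed like the integrable function $\psi\circ h$, so they are uniformly integrable. Hence $\pi(\psi(A_Th))\to0$.

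For part 3, take $b\ge\sup h$ and $u=h/b$. For fixed $x$ and $m$, Borel–Cantelli gives $N_{m,T}(x)=O(\sqrt{\log T})$ almost surely. By (6)–(8), almost surely
$$\limsup_T|S_T(x)|/T\le\inf_J\Delta_{2^J}(x).$$
The right side vanishes $\pi$-a.e. because $\beta_m\to0$. Fubini's theorem completes the proof. ∎

### A.4 Proof of Proposition 3.2

Case 1 follows from $\alpha_m\le\beta_m\to0$. In case 2 the norms of $R^k$ on mean-zero functions are summable, so $\alpha_m=O(1/m)$.

In case 3, take any functions $0\le\phi_m\le1$ and put $u_m=\bar R_m\phi_m-\pi(\phi_m)$. We must show that $\|u_m\|_1\to0$. We have $|u_m|\le1$ and $|u_m-Ru_m|\le1/m$. For the stationary $R$-chain $(X_t)$,
$$\mathbb E\big(u_m(X_1)-u_m(X_0)\big)^2=2\langle u_m,u_m-Ru_m\rangle_\pi\to0 .$$
Consequently $\mathbb E|u_m(X_k)-u_m(X_0)|\to0$ and $\big\||u_m|-R|u_m|\big\|_1\to0$. Every weak $L^2$ limit point of $(u_m)$ or of $(|u_m|)$ is therefore invariant, and hence constant. In particular $u_m\to0$ weakly.

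The law of $(X_0,X_k)$ dominates $p(x,y)\pi(dx)\pi(dy)$ for some $0\le p\le1$ with positive integral. The integral operator $G$ with kernel $p$ is compact, so $\|Gu_m\|_2\to0$. Moreover,
$$\|u_m\,G1-Gu_m\|_1\le\mathbb E|u_m(X_0)-u_m(X_k)|\to0 .$$
Thus $\pi(|u_m|\,G1)\to0$. Since $\pi(G1)>0$, every constant weak limit point of $(|u_m|)$ is zero, and $\|u_m\|_1\to0$. ∎

### A.5 Proof of Proposition 3.5

**Part 1.** By (1) with $b=2$, the upper limit of the supremum is at most $\alpha_{2^J}$ for every $J$. Conversely, if $0\le u\le1$, then $h=1+u-\pi(u)$ is a density bounded by 2. Jensen's inequality and (4) give
$$\mathbb E\,\mathrm{TV}(\overrightarrow{q_T},\pi)\ge\tfrac12\|\bar R_Tg\|_1.\tag{9}$$
So the supremum is at least $\alpha_T/2$.

**Part 2.** Let $V$ be the tree with root $o$ at level 0 in which each vertex at level $n$ has $b_n=16^{n+1}$ children. Let $p_n\propto2^{-n^2}$, $n\ge0$, sum to one. For $\theta=(n,i)$ with $1\le i\le b_n$, set $\mu(\theta)=p_n/b_n$. Let $s_\theta$ exchange every vertex at level $n$ with its $i$th child. Take $\mathcal X=[0,1]^V$ with product Lebesgue measure, and define $(f_\theta x)_v=x_{s_\theta v}$.

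Each $f_\theta$ is an involution, so
$$(F_t^{-1}x)_o=x_{\xi_t},\qquad \xi_t=s_{\theta_t}\cdots s_{\theta_1}o .$$
From level $n\ge1$, the walk $\xi_t$ moves to a child with probability $p_n$. It moves to its parent with probability $p_{n-1}/b_{n-1}=2^{-2n-1}p_n$, and otherwise stays put. A jump from level $n$ therefore goes toward the root with probability at most $2^{-2n-1}\le1/8$. Almost surely, the level after $k$ jumps is eventually at least $k/2$. By the conditional Borel–Cantelli lemma, only finitely many jumps go toward the root.

The same holds from any starting vertex. Hence every finite subset of $V$ is carried to a disjoint set by some product of the $s_\theta$. Approximating an invariant set by cylinder sets shows that it is independent of itself, so $P$ is ergodic. This is the usual argument for generalized Bernoulli shifts [17].

Let $H_n$ be the length of the first sojourn at level $n$. It is geometric with parameter in $[p_n,2p_n]$. By Borel–Cantelli, $n^{-2}\le p_nH_n\le n^2$ for all large $n$. The time needed to reach level $n$ is then $O(n^32^{(n-1)^2})=o(H_n)$. So all but $o(T)$ of the first $T$ steps are spent at two vertices, the current vertex $v$ and its parent $v'$.

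Take $h(x)=(2/\varepsilon)\mathbf 1\{x_o\le\varepsilon/2\}$. The set $\{x:\min(x_v,x_{v'})\le\varepsilon/2\}$ has $\pi$-measure at most $\varepsilon$ and $\overrightarrow{q_T}$-measure $1-o(1)$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

Part 1 follows from (1) with $b\ge\sup h$ and $T<2^J\le2T$.

For part 2, use the notation of Appendix A.1 with $u=h$. Truncating as in Appendix A.2,
$$\|R^kv_t\|_1\le2e_b+b\int\mathrm{TV}(R^k(x,\cdot),\pi)\,\pi(dx).$$
The integral is the same for $R$ and $P$, and tends to zero as $k\to\infty$. So there is a fixed $k$ such that $\|R^kv_t\|_1\le\|g\|_1/2$ for all $t$ and all realizations. Since
$$v_{t+k}-R^kv_t=\sum_{j=0}^{k-1}R^jd_{t+k-j}\quad\text{and}\quad\|v_{t+k}\|_1=\|g\|_1,$$
we obtain $\sum_{j=1}^k\|d_{t+j}\|_1\ge\|g\|_1/2$. For $T\ge k$ this gives $\frac1T\sum_{t\le T}\|d_t\|_1\ge2c$, where $c=\|g\|_1/(8k)>0$.

Let $X\sim\pi$ be independent of the maps. Each $v_t(X)$ is distributed as $g(X)$, and $Rv_{t-1}(X)$ is a conditional expectation of it. So the $d_t(X)$ are uniformly integrable. Choose $B$ with $\mathbb E(|d_t(X)|-B)_+\le c$ for all $t$, and put
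$$Z=\frac1T\sum_{t=1}^T\min(|d_t(X)|,B).$$
Then $Z\le B$ and $\mathbb EZ\ge c$, so $\mathbb P(Z>c/2)\ge c/(2B)$. By Cauchy–Schwarz, $(\sum_{t\le T}d_t(X)^2)^{1/2}\ge\sqrt T\,Z$.

Burkholder's weak-type inequality [18, Theorem 3.1] states that a martingale $M_T$ with differences $d_t$ satisfies
$$\lambda\,\mathbb P\Big(\big(\textstyle\sum_{t\le T}d_t^2\big)^{1/2}>\lambda\Big)\le3\,\mathbb E|M_T| .$$
Taking $\lambda=c\sqrt T/2$ gives $\mathbb E\|M_T\|_1\ge c^2\sqrt T/(12B)$. By (5), $\|M_T\|_1\le2\|S_T\|_1+2\|g\|_1$. The claim follows since $\mathrm{TV}(\overrightarrow{q_T},\pi)=\|S_T\|_1/(2T)$. ∎

### B.2 Proof of Proposition 4.2

**Construction.** Let $\pi$ be uniform on $[-1,1)\times\mathbb T^2$. Put $p(x)=|x|^{1/\kappa}$ for $x\ne0$ and $p(0)=1$. Let $\rho(dx)\propto p(x)\,dx$ have CDF $G$. With $y=G^{-1}(w)$, define
$$\Gamma(x,w,a)=\big(y,\;G(x),\;a\,p(y)/p(x)\big)\quad\text{if }a<p(x),$$
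and let $\Gamma$ be the identity otherwise. On $\{a<p(x)\}$, the coordinates $(x,y,a/p(x))$ have density proportional to $p(x)p(y)$, and $\Gamma$ exchanges $x$ and $y$. So $\Gamma$ is a $\pi$-preserving involution.

Let $f_\theta$ be $\Gamma$ preceded and followed by independent uniform shifts of $(w,a)$. Then $R=P$, and $(w,a)$ is refreshed at every step. The coordinate $x$ jumps to a fresh draw from $\rho$ with probability $p(x)$ and otherwise stays put. This kernel is irreducible and aperiodic.

Let $L_\pi$ and $L_\rho$ be the first jump times when $x$ starts from the uniform law and from $\rho$. Substituting $s=p(x)$ gives
$$\mathbb P(L_\pi>n)\asymp\int_0^1(1-s)^ns^{\kappa-1}ds\asymp n^{-\kappa},\qquad \mathbb P(L_\rho>n)\asymp\int_0^1(1-s)^ns^{\kappa}ds\asymp n^{-1-\kappa}.$$

Couple a chain started at a given point with a stationary chain so that they follow the same path after their respective first jump times $L$ and $L'$. Their occupation measures over $m$ steps differ in total variation by at most $\min(1,\max(L,L')/m)$. Hence $\beta_m\le2\,\mathbb E\min(1,L_\pi/m)=O(m^{-\kappa})$.

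**The IRF MixFlow.** Take $g=\operatorname{sign}(x)$. By symmetry of $\rho$, $R^kg=(1-p)^kg$. So (9) gives the lower bound $\frac12\mathbb P(L_\pi>T)\asymp T^{-\kappa}$. Theorem 4.1(2) gives the lower bound of order $T^{-1/2}$.

**The backward flow.** For the stationary $R$-chain $(X_t)$,
$$\mathbb E\,\mathrm{TV}(\overleftarrow{q_T},\pi)=\frac1{2T}\,\mathbb E\Big|\sum_{t=1}^Tg(X_t)\Big|.$$
Given the jump times and the absolute values of $x$, the signs in distinct sojourns are independent and symmetric. The conditional expectation of the absolute sum is thus at least the length of the longest sojourn within $\{1,\dots,T\}$.

After the first jump, the sojourn lengths are i.i.d. copies of $L_\rho$, with finite mean $\ell$. With probability tending to one, the first $\lfloor T/(2\ell)\rfloor$ of them end before time $T$. With probability bounded away from zero, one of these exceeds $T^{1/(1+\kappa)}$. This gives the lower bound $cT^{-\kappa/(1+\kappa)}$. ∎

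### B.3 Proof of Theorem 4.4

Use the notation of Appendix A.1 with $u=h$. The main point is that one application of $R$ nearly annihilates $v_t$ for most $t$.

**Step 1: $Rv_t$ is small.** The random map $F_t^{-1}$ has the same law as $f_{\theta_t}^{-1}\circ\dots\circ f_{\theta_1}^{-1}$. Hence
$$\mathbb E\|Rv_t\|_2^2=\int\mathbb E[v_t(y)v_t(y')]\,\nu(dy,dy')=\nu(R^{(2)})^t(g\otimes g).$$
For bounded $g$, Assumption 4.3 and $\pi(g)=0$ give
$$\frac1T\sum_{t=0}^T\mathbb E\|Rv_t\|_2^2\longrightarrow0.\tag{10}$$
Replacing $g$ by $\tilde g$ changes $\|Rv_t\|_2$ by at most $\|g-\tilde g\|_2$. So (10) extends to all mean-zero $g\in L^2(\pi)$.

We have $Rd_t=Rv_t-\mathbb E[Rv_t\mid\mathcal F_{t-1}]$, so orthogonality gives $\mathbb E\|RM_T\|_2^2\le\sum_{t\le T}\mathbb E\|Rv_t\|_2^2$. Together with (5), this yields
$$\mathbb E\|R(I-R)S_T\|_2^2=o(T).\tag{11}$$

**Step 2: $S_T$ is close to $M_T$.** By (5), $S_T-M_T=RS_T+R(v_0-v_T)$. Under (b), $I-R$ has a bounded inverse on mean-zero functions. So (11) gives $\mathbb E\|S_T-M_T\|_2^2=o(T)$.

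Under (a), let $h\le b$ and choose $J$ with $T<2^J\le2T$. By (6),
$$RS_T=\frac12\sum_{j<J}\bar R_{2^j}(I-R^{2^j})S_T+\bar R_{2^J}S_T .$$
The last term has $L^1$ norm at most $bT\beta_{2^J}\le b\sqrt T\,2^{J/2}\beta_{2^J}=o(\sqrt T)$. By (7), applied to $h/b$,
$$T^{-1/2}\,\mathbb E\|\bar R_{2^j}(I-R^{2^j})S_T\|_1\le3b\,2^{j/2}\beta_{2^j}\qquad(j<J),$$
and the right side is summable in $j$. For each fixed $j$, the left side tends to zero by (11), because
$$\bar R_m(I-R^m)=\frac1m\Big(\sum_{i=0}^{m-1}R^i\Big)^2R(I-R).$$
Dominated convergence gives $\mathbb E\|S_T-M_T\|_1=o(\sqrt T)$.

**Step 3: a joint central limit theorem.** Let $X,X'\sim\pi$ be independent of each other and of the maps, and add them to $\mathcal F_0$. Then
$$\begin{aligned}\mathbb E[d_t(X)^2\mid\mathcal F_{t-1}]&=R(v_{t-1}^2)(X)-(Rv_{t-1}(X))^2,\\ \mathbb E[d_t(X)d_t(X')\mid\mathcal F_{t-1}]&=R^{(2)}(v_{t-1}\otimes v_{t-1})(X,X')-Rv_{t-1}(X)\,Rv_{t-1}(X').\end{aligned}$$
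Average over $t\le T$. The subtracted terms vanish in $L^1$ by (10). Up to $O(1/T)$ in $L^1$, the remaining terms average to
$$R(A_T(g^2))(X)\quad\text{and}\quad R^{(2)}\big(A_T^{(2)}(g\otimes g)\big)(X,X'),$$
where $A_T^{(2)}$ is the averaging operator of the two-point IRF.

Assumption 3.1 holds for the two-point IRF, and hence for the original one. By linearity, Theorem 3.3 gives $L^1$ convergence of the averages of any integrable function to its mean, for both systems. The two displayed quantities therefore converge in $L^1$ to $\chi_0^2$ and to 0.

The variables $d_t(X)^2$ are uniformly integrable, by the argument in Appendix B.1, so Lindeberg's condition holds. A martingale whose conditional variances converge to a constant and which satisfies this condition is asymptotically normal [19, Corollary 3.1]. Applying this to linear combinations gives
$$T^{-1/2}\big(M_T(X),M_T(X')\big)\Rightarrow\mathcal N(0,\chi_0^2I_2).$$
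Also $\mathbb EM_T(X)^2/T\to\chi_0^2$, so $M_T(X)^2/T$ is uniformly integrable.

**Step 4: conclusion.** Put $G_T=S_T/\sqrt T$ and let $Z\sim\mathcal N(0,\chi_0^2)$. By Step 2, $(G_T(X),G_T(X'))$ has the same Gaussian limit. For bounded continuous $\phi$, the variable $\pi(\phi(G_T))$ has mean tending to $\mathbb E\phi(Z)$. Its second moment is $\mathbb E[\phi(G_T(X))\phi(G_T(X'))]$, which tends to $(\mathbb E\phi(Z))^2$. Hence
$$\pi(\phi(G_T))\to\mathbb E\phi(Z)\quad\text{in }L^1(\mathbb P).$$

By Steps 2 and 3, $|G_T(X)|$ is uniformly integrable, and under (b) so is $G_T(X)^2$. Truncation extends the last display to $\phi(y)=|y|$ and, under (b), to $\phi(y)=y^2$. This proves (2) and the $\chi^2$ limit.

For KL, let $\psi(y)=(1+y)\log(1+y)-y$ for $y\ge-1$. Then $T\,\mathrm{KL}(\overrightarrow{q_T}\|\pi)=\pi(T\psi(G_T/\sqrt T))$. We have $0\le\psi(y)\le y^2$ and $\psi(y)/y^2\to1/2$ as $y\to0$. So $T\psi(G_T/\sqrt T)-G_T^2/2$ tends to zero in $\mathbb P\otimes\pi$-measure and is dominated by the uniformly integrable $G_T^2$. It therefore tends to zero in $L^1$. ∎

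### B.4 Proof of Theorem 4.5

**Step 1: one-point mixing.** After the shift $\tau_\theta$, the pair $(u,a)$ is uniform and independent of the past. So the $x$-coordinate evolves by $K$. The old value of $w$ is moved to the $u$-slot and is randomized at the next step. Thus $P^2((x,w,u,a),\cdot)=H(x,\cdot)$ depends only on $x$, and
$$P^{k+2}=K^kH,\qquad \pi H=\bar\pi .$$
This gives both the bound on $\beta_m$ and the statement about spectral gaps. It remains to verify Assumption 4.3.

**Step 2: the two-point IRF is ergodic.** Let $\phi\in L^2(\bar\pi\otimes\bar\pi)$ be $R^{(2)}$-invariant. By strict convexity of the norm, $\phi$ is invariant under $f_\theta\times f_\theta$ for a.e. $\theta$. By continuity of translations in $L^2$, this holds for all $\theta$.

The Hilbert–Schmidt operator $B$ with kernel $\phi$ then commutes with composition by every $f_\theta$. The eigenspaces of $B^*B$ and $BB^*$ for nonzero eigenvalues are finite-dimensional and invariant under these compositions. To prove that $\phi$ is constant, it suffices to show that any finite-dimensional invariant subspace $\mathcal H$ of complex $L^2(\bar\pi)$ consists of constants.

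The group generated by the $f_\theta$ contains $f_0=\Psi\Sigma$ and $\tau_\theta=f_0^{-1}f_\theta$. Since $\Psi$ commutes with shifts of $u$, conjugating such a shift by $f_0$ gives a shift of $w$. So $\mathcal H$ is invariant under all shifts of $(w,u,a)$. It is therefore spanned by nonzero functions
$$\varphi=c(x)\,e(m\cdot w+n\cdot u+ka),\qquad m,n\in\mathbb Z^d,\ k\in\mathbb Z,$$
where $e$ is the complex exponential of period 1.

For such a $\varphi$, the function $\varphi\circ\Psi=(\varphi\circ f_0)\circ\Sigma$ is, for a.e. $x$, a trigonometric polynomial in $(w,u,a)$. It agrees with $\varphi$ on the rejection set. That set has positive measure for every $x$, because $\pi$ is integrable. Hence $\varphi\circ\Psi=\varphi$ a.e. On the acceptance set this reads
$$c(x+z(w))\,e(-m\cdot w+ka/r)=c(x)\,e(m\cdot w+ka).\tag{12}$$

Letting $a\downarrow0$ gives $c(x+y)=c(x)\gamma(y)$ for a.e. $(x,y)$, where $\gamma(y)=e(2m\cdot\Phi(y/\epsilon))$. So $|c|$ is a nonzero constant and $\gamma$ is a continuous character of $\mathbb R^d$. As $\gamma$ has a limit at infinity along each axis, it is trivial. Thus $m=0$ and $c$ is constant.

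Since $r\ne1$ on a set of positive measure, (12) now forces $k=0$. Applying the same argument to $\varphi\circ\Sigma=\varphi\circ f_0\in\mathcal H$ gives $n=0$.

**Step 3: a reduced chain.** Run two copies $Y_t=(x_t,w_t,u_t,a_t)$ and $Y'_t$ with the same inverse maps $f_\theta^{-1}=\tau_{-\theta}\Sigma\Psi$. Let hats denote the coordinates after $\Psi$ is applied. Then
$$x_{t+1}=\hat x_t,\qquad w_{t+1}=u_t,\qquad (u_{t+1},a_{t+1})=(\hat w_t,\hat a_t)-\theta_{t+1}.$$
So $(u_t,a_t)_{t\ge1}$ are i.i.d. uniform and independent of $(Y_0,Y_0')$. Put
$$\delta_t=w'_t-w_t,\qquad \eta_t=a'_t-a_t,\qquad Z_t=(x_t,x'_t,\delta_t,\delta_{t+1},\eta_t).$$
We have
$$\delta_{t+2}=\hat w'_t-\hat w_t,\qquad \eta_{t+1}=\hat a'_t-\hat a_t,\tag{13}$$
so $Z_{t+1}$ is a function of $(Z_t,w_t,a_t)$. From time 2 on, $Z_t$ is a Markov chain driven by the i.i.d. uniform variables $(w_t,a_t)$. The pair $(Y_t,Y'_t)$ is recovered from $Z_t$ and $(w_t,u_t,a_t)$. This triple is uniform and independent of the initial pair, of $Z_t$, and of all earlier accept/reject decisions.

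Write AA, AR, RA or RR for the decisions of the two copies at a given time. We will use the following observation.

(∗) *If $\eta_t\ne0$, then AR and RA both have positive conditional probability.*

Indeed, let $\ell=\min(\eta_t,1-\eta_t)$. With positive probability $r(x'_t,w'_t)<\ell$ and $a_t<\min(\ell,r(x_t,w_t))$. Then $a'_t\ge\ell$, so the decision is AR. The case RA is symmetric.

Below, "a.c." means absolutely continuous with respect to Lebesgue measure. This property is preserved by projections, by piecewise smooth maps with a.e. nonzero Jacobian determinant, and by multiplying some coordinates by positive functions of the others. We write $\dot z$ for the derivative of the scalar function $\epsilon\Phi^{-1}$. It is positive and takes each value at most twice.

**Step 4: the two-point IRF satisfies Assumption 3.1.** Start the pair from $\bar\pi\otimes\bar\pi$. Let $E$ be the event that the decisions at times $2,3,4,5$ are AR, RA, AR, RA and that $r(x_2,w_2)\ne1$. The requirement at time 2 has positive probability because the copies are independent. By stationarity $\eta_t\ne0$ almost surely, so (∗) gives $\mathbb P(E)>0$.

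Condition on $(Y_0,Y_0',Z_2)$. On $E$, (13) gives
$$\begin{aligned}x_6&=x_2+z(w_2)+z(w_4),&\delta_6&=\delta_2+2(w_2+w_4),\\ x'_6&=x'_2+z(w'_3)+z(w'_5),&\delta_7&=\delta_3-2(w'_3+w'_5),\end{aligned}$$
where $w'_3=w_3+\delta_3$ and $w'_5=w_5+\delta_3-2w'_3$. The four variables $w_2,w'_3,w_4,w'_5$ given by these formulas are independent and uniform. In each coordinate, the map $(s,t)\mapsto(z(s)+z(t),\,2s+2t)$ has determinant $2(\dot z(s)-\dot z(t))$, which is nonzero a.e. So $(x_6,x'_6,\delta_6,\delta_7)$ is an a.c. function of $w_2,\dots,w_5$.

Now condition also on $w_2,\dots,w_5$. The variable $\eta_3=\eta_2+a_2(1-1/r(x_2,w_2))$ is a.c. when $r(x_2,w_2)\ne1$. If $\eta_t$ is a.c., then so is $(a_t,a'_t)$. The step only rescales these two variables, so $\eta_{t+1}$ is a.c. as well.

Hence the conditional law of $Z_6$ restricted to $E$ is a.c., and so is that of $(Y_6,Y'_6)$. Step 2 and Proposition 3.2(3), with $k=6$, give the first part of Assumption 4.3.

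**Step 5: the pair started from $\nu$ becomes a.c.** Under $\nu$ we have $Z_0=(x_0,x_0,0,\delta_1,\eta_0)$, where $x_0\sim\pi$ and $\delta_1,\eta_0,w_0,u_0,a_0$ are uniform, all independent. So the description in Step 3 holds from time 0.

Let $t_1$ be the first odd time at which the decision is not RR. Let $t_2$ be the first even time at which it is AR or RA.

First, $t_1<\infty$ almost surely. Let $p(x)>0$ be the acceptance probability at $x$. Since $x_t\sim\pi$, the event that $p(x_t)\ge c$ at infinitely many odd times has probability at least $\pi(p\ge c)$. This tends to 1 as $c\downarrow0$, and the conditional Borel–Cantelli lemma applies.

Let $\lambda_0$ be the law of $(x,x',0,\delta,\eta)$ for independent $x,x'\sim\pi$ and uniform $\delta,\eta$.

*Claim. For even $n$, the law of $Z_n$ restricted to $\{t_1<n,\ t_2<n\}$ is a.c. Its restriction to $\{t_1<n\le t_2\}$ is absolutely continuous with respect to $\lambda_0$.*

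To prove the claim, fix a sequence of decisions at times $0,\dots,n-1$ with $t_1<n$. At each time, restrict to the event that the decisions so far are the fixed ones. Condition on $W=(w_t)_{t\text{ even}}$. By (13), $\delta_t$ and $w'_t$ are then functions of $W$ for even $t$. Let $\delta^\circ_t$ be whichever of $\delta_t,\delta_{t+1}$ has odd index.

- *Up to time $t_1$,* the difference $x'_t-x_t$ is a function of $W$, and $(x_t,\delta_t^\circ,\eta_t)$ is a.c. This holds at time 0. An odd step, being RR, changes none of these variables. At an even step, $(x_t,\delta^\circ_t,a_t,a'_t)$ is a.c., and the step rescales $a_t,a'_t$ by positive functions of $x_t$ and translates $x_t$ by a constant.

- *At time $t_1$,* the vector $(x,w,w',a,a')$ is a.c., and $x'-x$ is fixed. In each coordinate, the map $(x,w,w')\mapsto(\hat x,\hat x',\hat w'-\hat w)$ has determinant $\pm\dot z(w)$ for AR, $\pm\dot z(w')$ for RA, and $\pm(\dot z(w)-\dot z(w'))$ for AA. These are nonzero a.e., and $a,a'$ are only rescaled. So $(x_t,x'_t,\delta^\circ_t,\eta_t)$ is a.c. at time $t_1+1$.

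- *Afterwards,* this vector stays a.c. Even steps rescale and translate as before. At odd steps, $(x,w,a,x',w',a')$ is a.c., and $\Psi\times\Psi$ preserves a measure equivalent to Lebesgue measure.

The remaining coordinate of $Z_n$ is $\delta_n$, a function of $W$. If $t_2\ge n$, it equals 0. Otherwise, let $s<n$ be the last even time with decision AR or RA. By (13), $\delta_n$ equals $\pm2w_s$ plus a function of earlier components of $W$, and this function of $W$ is uniformly distributed. Integrating over $W$ and summing over decision sequences proves the claim.

Next we show that $t_2<\infty$ almost surely. Let $Q$ be the two-step kernel of $Z$ on the set where the third coordinate is 0, killed if the first decision is AR or RA.

We have $\lambda_0Q\le\lambda_0$. To see this, note that $w'=w$ at the first step. That step is the identity on the RR set. On the AA set it is the involution
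$$(x,x',w,a,a')\mapsto\big(x+z(w),\;x'+z(w),\;-w,\;a/r(x,w),\;a'/r(x',w)\big),$$
which preserves $\pi(x)\pi(x')\,dx\,dx'\,dw\,da\,da'$. At the second step, the two triples $(x,w,a)$ and $(x',w',a')$ are independent and stationary under the dominating measure, which $\Psi\times\Psi$ therefore preserves.

Let $\phi=\lim_kQ^k1$ be the survival probability, so that $Q\phi=\phi$. By Cauchy–Schwarz, $\phi^2\le Q1\cdot Q(\phi^2)$. With the convention $0/0=0$,
$$\int\frac{\phi^2}{Q1}\,d\lambda_0\le\int Q(\phi^2)\,d\lambda_0\le\int\phi^2\,d\lambda_0 .$$
By (∗), $Q1<1$ holds $\lambda_0$-a.e., so $\phi=0$ holds $\lambda_0$-a.e. The claim and the Markov property give $\mathbb P(t_1<n,\ t_2=\infty)=0$ for every even $n$. Hence $t_2<\infty$ almost surely.

It follows that the singular part of $\nu(R^{(2)})^n$ has mass at most $\mathbb P(\max(t_1,t_2)\ge n)$ for even $n$, and this tends to zero. By Step 2 and the mean ergodic theorem in $L^1$, the Cesàro averages started from the a.c. part converge in total variation to its mass times $\bar\pi\otimes\bar\pi$. Letting $n\to\infty$ proves the second part of Assumption 4.3. ∎
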